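# Learning Globally Normalized Transducers with Arbitrary Transition Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral algorithm of Balle, Quattoni and Carreras learns finite-state transducers that are locally normalized and whose average transition matrix has full rank. Discriminative models with hidden states, such as latent conditional random fields, are normalized globally, so each output may depend on the whole input. We show that observability of the hidden states is enough to learn these models from random examples, under every input distribution. Our first algorithm puts no condition on the transitions: they may be singular, sparse, non-mixing and exponentially unbalanced. It runs in quasi-polynomial time for fixed observability parameters. Our second algorithm is spectral, and runs in polynomial time when the interaction between hidden states is polynomially bounded. It needs no rank condition or spectral gap on the transitions, and the parameters need not be identifiable. Both results allow more hidden states than output symbols.

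## 1 Introduction

A weighted finite-state transducer (FST) assigns a score to each input-output pair. Dividing by the total score of the input gives a conditional distribution [5]. This global normalization lets later input symbols affect earlier decisions, which is the motivation for conditional random fields (CRFs) [13] and their hidden-state versions [15,18]. With hidden states the likelihood is not concave, and these models are usually trained by local search.

Balle, Quattoni and Carreras [1] extended the spectral method for hidden Markov models [9,16] to transducers, without requiring a finite-state model of the inputs. They assume that the transducer is locally normalized and that its emission matrix has full column rank. They also assume a full-rank average transition matrix, and positive initial probability for every state and input symbol.

Results for globally normalized models are more restricted. Chaganty and Liang [2] estimate log-linear models under full-rank conditions that identify the hidden variables. Raghunathan et al. [19] assume that the observation channel is known. Quattoni et al. [17] give a convex relaxation for max-margin tagging. Rank conditions on transitions have been removed for locally normalized control models, either without an efficient algorithm [11] or in quasi-polynomial time [8]. Those arguments use the fact that future inputs do not affect present outputs, which fails here.

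In this paper we keep only the assumption that the outputs carry information about the states, and we weaken it to allow several steps of output. We prove two results.

1. Every such transducer is close in relative entropy, on all inputs up to a given length, to a CRF of logarithmic order with *no hidden states*. This gives a quasi-polynomial learning algorithm for arbitrary transition weights.
2. If the interaction between states is bounded by $\kappa$, a spectral algorithm learns the transducer in time polynomial in $\kappa$ and the other parameters. No singular value of a transition or Hankel matrix enters the bound.

Both proofs start from the same fact. Given the states at the two ends of a segment, the law of its interior depends only on the input inside the segment. This is the defining property of reciprocal processes [10].

For the first result we fold a segment at its midpoint. This turns it into a locally normalized hidden Markov chain, to which the filter stability theorem of Golowich, Moitra and Rohatgi [8] applies.

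For the second result we join the statistics of short windows. The closest techniques are those for matrix product states [3,6,7], whose injectivity condition resembles ours. The error bounds for spectral reconstruction in [6] depend on the smallest nonzero singular value, and concern the marginals of a single state. Our statistics are averages over different inputs, and the averaging couples the two ends of a window in an unknown way. The main step removes this coupling by a correction that squares the error. Solving a convex program at each position to control error growth is also an idea of Liu and Moitra [14], in a query model.

Section 2 defines the model and Section 3 gives the algorithms. Section 4 states and proves the guarantees. Section 5 verifies the assumptions for latent-dynamic CRFs, and Section 6 concludes.

## 2 Globally Normalized Transducers

Let $\mathcal X$ and $\mathcal Y$ be alphabets of sizes $k$ and $l\ge2$. A transducer with $m$ states has nonnegative vectors $\alpha,\omega\in\mathbb R^m$. For each $a\in\mathcal X$ it has a nonnegative transition matrix $T_a\in\mathbb R^{m\times m}$ and a column-stochastic emission matrix $O_a\in\mathbb R^{l\times m}$. Let $D_a^b$ be the diagonal matrix formed from row $b$ of $O_a$. For sequences of length $t\ge1$, put

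$$f(x,y)=\alpha^\top D_{x_1}^{y_1}T_{x_1}\cdots D_{x_t}^{y_t}T_{x_t}\,\omega,\qquad f(x)=\sum_y f(x,y),\qquad \mathbb P(y|x)=\frac{f(x,y)}{f(x)}.$$

We consider only inputs with $f(x)>0$. After rescaling, the nonzero entries of $\alpha,\omega,T_a$ lie in $[e^{-B},1]$ for some $B\ge1$. For rational weights, $B$ is at most of the order of their bit length.

The model of [1] has row-stochastic $T_a$, $\omega=\mathbf 1$ and a single emission matrix. For an example outside that class, take $\alpha=\omega=\mathbf 1$, $T_a=\mathrm{diag}(1,\frac12)$ and $T_{a'}=\mathrm{diag}(\frac12,1)$. The law of the first state is then a soft majority vote over the entire input.

Fix $r\ge1$. For $u\in\mathcal X^r$ and $v\in\mathcal Y^r$ define

$$A_u^v=D_{u_1}^{v_1}T_{u_1}\cdots T_{u_{r-1}}D_{u_r}^{v_r},\qquad W_u=\sum_vA_u^v .$$

Let $O_u$ have one column $\big(A_u^v(i,j)/W_u(i,j)\big)_v$ for each pair with $W_u(i,j)>0$. This column is the law of $r$ outputs given the first and last states.

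**Assumption 1 (observability).** For every $u\in\mathcal X^r$ and every vector $z$, $\|O_uz\|_1\ge\gamma\|z\|_1$, where $0<\gamma\le1$.

**Assumption 2 (bounded interaction; used only in Theorem 2).** After its zero rows and columns are deleted, each $W_u$ can be scaled by positive diagonal matrices on both sides so that its entries lie in $[1/\kappa,1]$.

For $r=1$, Assumption 1 is the full-rank emission condition of [1], measured in $\ell_1$. If it holds for $r=1$ with constant $\gamma$, it holds for $r=2$ with $\gamma^2$: apply the inequality to one tensor factor at a time. Some condition of this kind is needed, since unrestricted models encode noisy parities [16].

For $r=2$ we have $W_u=T_{u_1}$. Assumption 2 then bounds the pairwise potentials and leaves the potentials of single states free. It allows $T_a$ to have any nonzero rank.

We cut each input into $\bar t$ *blocks*. All have length $r$ except the last, whose length is in $[r,2r)$. An input shorter than $r$ is a single block. The *type* of a block is its input word, with a mark if it is the last block. Positions $s\le0$ and $s>\bar t$ hold padding blocks, which have their own type and one dummy output. From now on $y_s$ denotes the output of block $s$.

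**Lemma 1.** *Under Assumption 1 there are nonnegative matrices, with at most $m$ rows and columns, such that*

$$f(x,y)=N_0A_1^{y_1}N_1\cdots A_{\bar t}^{y_{\bar t}}N_{\bar t}. \tag{1}$$

*The family $A_s$ depends only on the type of block $s$, and $N_s$ only on the types of blocks $s,s+1$. Matrices outside the range of (1) are the scalar $1$. Define $W_s$ and $O_s$ from $A_s$ as above. Then $\|O_sz\|_1\ge\gamma\|z\|_1$ for all $s$ and $z$.*

*Under Assumption 2 we may also arrange that every $W_s$ has entries in $[1/\kappa,1]$ and every $N_s$ has largest entry $1$. Equation (1) then holds up to a factor depending on $x$.*

*Proof.* If $|x|<r$, take the scalar $A_1^y=f(x,y)$, and divide it by $f(x)$ for the second claim. Otherwise let $N_0=\alpha^\top$. For a non-final block with input $u$, let $A_s=A_u$ and $N_s=T_{u_r}$.

Write the final block's input as $uu'$ with $|u|=r$. Put $A_{\bar t}^{vv'}=A_u^vg^{v'}$ and $N_{\bar t}=1$, where the column vector $g^{v'}$ is the rest of the product defining $f$. After summing out $v'$, column $i$ of $O_{\bar t}$ is a convex combination of the columns $(i,j)$ of $O_u$. Different $i$ use disjoint sets of columns, so the inequality is inherited.

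For the second claim, delete the zero rows and columns, and move the diagonal scalings into the neighbouring $N_s$ or into $g$. Divide $g$ by $\|\sum_{v'}g^{v'}\|_1$, and divide each $N_s$ by its largest entry. □

## 3 Two Learning Algorithms

Both algorithms receive $r$ and bounds on the other parameters in their guarantees. Unmarked norms are Euclidean or Frobenius.

### 3.1 Arbitrary weights

Fix an integer $L$, and let $J=\lceil(\bar t+1)/L\rceil$. Let $\mathrm{win}_j(x,y)$ list the types and outputs of blocks $(j-1)L,\dots,(j+2)L$. A vector $\theta$ with one entry for each possible list defines a CRF without hidden states:

$$\mathbb P_\theta(y|x)\ \propto\ \exp\sum_{j=0}^{J-1}\theta(\mathrm{win}_j(x,y)).$$

Algorithm `LearnWindows` makes one pass of stochastic gradient descent on $-\log\mathbb P_\theta(y|x)$. It projects onto a box $\|\theta\|_\infty\le B'$, ignores inputs longer than a cutoff $t$, and returns the average iterate. The values of $L$, $B'$ and $t$ are set in Section 4.3.

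### 3.2 A spectral algorithm for bounded interactions

For $-1\le s\le\bar t$, the *window* $w$ at $s$ is the list of types of blocks $s-1,\dots,s+3$. Training records the empirical law $\widehat M$ of the five outputs of each window. We use the first occurrence of $w$ in each training input that contains it, and set $\widehat M=0$ if there is none.

Arrange $\widehat M$ with rows indexed by $(y_s,y_{s+1},y_{s+2})$ and columns by $e=(y_{s-1},y_{s+3})$. Each column $\widehat M_e$ is thus an array with three indices. When such an array appears in a matrix product, its first index labels rows and the other two label columns. The superscript $\mathrm{rev}$ reverses the three indices.

For a matrix $E$ and $\rho>0$, define a norm by

$$\|F\|_{E,\rho}^2=\min_\Gamma\big(\|\Gamma\|^2+\rho^{-2}\|F-E\Gamma\|^2\big)=\|(EE^\top+\rho^2I)^{-1/2}F\|^2 .$$

The algorithm has an accuracy parameter $\eta$. Write $\|F\|_E$ for $\|F\|_{E,\eta}$. Write $\|F\|_w$ for $\|F\|_{\widehat M,\eta^2}$, with $F$ read as a vector. Figure 1 shows how predictions are computed from the tables.

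---

**Procedure `Step`$(F,y)$**, from position $s-1$ to position $s$ with window $w$

1. Let $E=F(y,\cdot,\cdot)$. For the special symbol $y=*$, let $E=\sum_{y'}F(y',\cdot,\cdot)$.
2. Let $G$ minimize $\|G\|_w^2+\|G\|_E^2$ subject to $\|G\|=1$.
3. Let $\Pi=(I+\eta^{-2}G^\top G)^{-1/2}$. Let $(\Lambda_i)$ be a basis of the square matrices acting on the first index, orthonormal for the form
$$\mathcal Q(\Lambda)=\|\Lambda\|^2+\eta^{-2}\|\Lambda G\|^2+\sum_e\|\Lambda\widehat M_e\|_w^2 .$$
4. Return the minimizer of
$$\mathcal J(F')=\|F'\|_w^2+\eta^{-2}\|F'-G\|^2+\eta^{-4}\sum_i\|\Lambda_iF'\Pi\|^2 .$$

**Hypothesis of `LearnSpectral`**, on input $x$

1. Start from the array $1$ on blocks $\bar t+1,\dots,\bar t+3$. Apply `Step` with $*$ from right to left, reversing all tables. This gives arrays $\bar F_s$ indexed by $(y_{s+2},y_{s+1},y_s)$, for $s=\bar t,\dots,1$.
2. Put $F_{-2}=1$. As outputs are generated or read, put $F_{s+1}=$ `Step`$(F_s,y_s)$.
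3. To predict $y_s$, let $H$ minimize $\|H\|_w^2+\|H\|_{F_s}^2+\|H^{\rm rev}\|_{\bar F_s}^2$ subject to $\|H\|=1$. Divide $H$ by the sum of its entries and sum out the last two indices. Replace negative entries by zero and renormalize. Use the uniform law if this is undefined.

**Fig. 1.** Prediction from window counts. Each minimization is a symmetric eigenvalue problem or a linear system.

---

Line 2 of `Step` transfers a forward message to the next window, and may multiply the error by a polynomial factor. Lines 3 and 4 prevent these factors from accumulating.

## 4 Theoretical Analysis

### 4.1 Learning Model

We use the model of [1]. Examples are drawn independently, with $x\sim\mathbb D$ and $y\sim\mathbb P(\cdot|x)$. The distribution $\mathbb D$ is unknown and arbitrary, with expected length at most $\lambda$. The loss is

$$d_{\mathbb D}(\mathbb P,\widehat{\mathbb P})=\mathrm E_{X\sim\mathbb D}\sum_y|\mathbb P(y|X)-\widehat{\mathbb P}(y|X)| .$$

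A hypothesis is a conditional distribution that can be evaluated and sampled. It need not be an $m$-state transducer. Running times count real arithmetic operations, with exponentials and symmetric eigendecompositions available at polynomial cost.

### 4.2 Results

**Theorem 1.** *Let $\mathbb P$ satisfy Assumption 1, and let $0<\epsilon,\delta<1$. For every $\mathbb D$, `LearnWindows` achieves $d_{\mathbb D}(\mathbb P,\widehat{\mathbb P})\le\epsilon$ with probability at least $1-\delta$. Its sample size and running time are*

$$(kl)^{O\left(r\gamma^{-4}\log(ml\lambda B/\epsilon)\right)}\log(2/\delta).$$

**Theorem 2.** *Let $\mathbb P$ satisfy Assumptions 1 and 2, and let $0<\epsilon,\delta<1$. For every $\mathbb D$, `LearnSpectral` achieves $d_{\mathbb D}(\mathbb P,\widehat{\mathbb P})\le\epsilon$ with probability at least $1-\delta$, from*

$$\left(\frac{(kl)^r\,m\,\kappa\,\lambda}{\gamma\,\epsilon}\right)^{O(1)}\log(2/\delta)$$

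*examples. Training consists of counting. Evaluation and sampling take time polynomial in the same parameters and linear in $|x|$.*

The constants in both exponents are absolute. Neither bound involves the quantities $\sigma_P$ or $\mu$ of [1]. Theorem 1 is quasi-polynomial for fixed $r$ and $\gamma$, even when weights differ by exponential factors and correlations extend over the whole input.

In Theorem 2 the correlation length can be of order $\kappa$, so tabulating windows of that length would take exponential time. The algorithm uses windows of $O(r)$ symbols. Its proof also gives a guarantee under change of distribution: the hypothesis is accurate on *every* input of length at most the cutoff whose windows were seen often enough (Lemma 9).

### 4.3 Proof of Theorem 1

The first lemma is a form of the filter stability theorem of [8]. We give a short proof, which borrows their idea of using the square root of a divergence as a potential.

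**Lemma 2.** *Consider a time-inhomogeneous hidden Markov chain with $m_0$ initial states. Suppose that at least $L$ of its emission matrices satisfy $\|Oz\|_1\ge\sigma\|z\|_1$ for all $z$. Let $p_y$ and $q_y$ be the posteriors of the last state given all outputs $y$, for an arbitrary initial law and for the uniform initial law respectively. If $y$ is generated from the former, then*

$$\mathrm E\|p_y-q_y\|_1\le\sqrt{8m_0}\,e^{-\sigma^2L/16}.$$

*Proof.* Let $h(p,q)=1-\sum_i\sqrt{p_iq_i}$. We use the standard inequalities $h\le\mathrm{TV}\le\sqrt{1-(1-h)^2}\le\sqrt{2h}$.

Consider first a single emission, with priors $p,q$ and $h=h(p,q)>0$. Put

$$g_y=\sqrt{(Op)_y(Oq)_y},\qquad d_y=g_y\,h(p_y,q_y)=g_y-\sum_iO(y,i)\sqrt{p_iq_i}.$$

We claim that

$$\sum_y\sqrt{g_yd_y}\le\sqrt{(1-\sigma^2/8)\,h}. \tag{2}$$

Let $\mu=(p+q)/2$ and $\nu_i=(\sqrt{p_i}-\sqrt{q_i})^2/(2h)$. Both are probability vectors. We have $g_y\le(O\mu)_y$, and hence $d_y\le h\,(O\nu)_y$.

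If $\mathrm{TV}(\mu,\nu)\ge\frac12$, the left side of (2) is at most $\sqrt h\,(1-h(O\mu,O\nu))\le\sqrt{h(1-\sigma^2/4)}$. Otherwise,

$$\mathrm{TV}(p,q)=\tfrac12\sum_i|\sqrt{p_i}-\sqrt{q_i}|\,(\sqrt{p_i}+\sqrt{q_i})\ge\sqrt h\sum_i\sqrt{\mu_i\nu_i}\ge\sqrt h/2 .$$

Then $\sum_yd_y=h-h(Op,Oq)\le(1-\sigma^2/8)h$. Since $\sum_yg_y\le1$, Cauchy–Schwarz gives (2).

Every emission satisfies (2) with $\sigma=0$, and transitions do not increase $h$. Let $P,Q$ be the laws of the whole output sequence under the two initial laws. Iterating (2) gives

$$\sum_y\sqrt{P(y)Q(y)\,h(p_y,q_y)}\le e^{-\sigma^2L/16}.$$

Finally, $P\le m_0Q$ and $\|p_y-q_y\|_1\le\sqrt{8h(p_y,q_y)}$. □

Use the unscaled representation (1). Let $z_s$ be the pair of entry and exit states of block $s$. It ranges over the support of $W_s$, so it has at most $m^2$ values. Define $\varphi_s((i,j),(i',j'))=W_s(i,j)N_s(j,i')$. Then

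$$f(x,y)=\sum_z\prod_s\varphi_s(z_s,z_{s+1})\,O_s(y_s,z_s).$$

The summands define a joint law of $z$ and $y$ given $x$.

**Lemma 3.** *For each position $c$ there is a distribution $\pi_c$ on the values of $z_c$, determined by the types and outputs of blocks $c-L,\dots,c+L$, such that for every $x$,*

$$\mathrm E\,\big\|\Pr[z_c=\cdot\mid x,y,z_{\le c-L},z_{\ge c+L}]-\pi_c\big\|_1\le\Delta:=3m^2e^{-\gamma^4L/16}.$$

*Proof.* Let $\zeta_d=(z_{c-d},z_{c+d})$ for $d\ge1$, and $\zeta_0=z_c$. Let $G_d(\zeta_d)$ be the total $\varphi$-weight of paths joining the two components of $\zeta_d$, with $G_0=1$. Given $\zeta_d$ and all states farther from $c$, the law of $\zeta_{d-1}$ is

$$\frac{\varphi_{c-d}(z_{c-d},z_{c-d+1})\;G_{d-1}(\zeta_{d-1})\;\varphi_{c+d-1}(z_{c+d-1},z_{c+d})}{G_d(\zeta_d)} .$$

Thus $\zeta_L,\dots,\zeta_0$ is a Markov chain on the sets $\{G_d>0\}$. Its kernels depend only on the types inside the segment.

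For $d\ge1$, the state $\zeta_d$ emits $(y_{c-d},y_{c+d})$ through columns of $O_{c-d}\otimes O_{c+d}$. These emissions satisfy the condition of Lemma 2 with $\sigma=\gamma^2$. The state $\zeta_0$ emits $y_c$.

Let $\pi_c$ be the posterior of $\zeta_0$ when $\zeta_L$ is uniform. If the outputs are impossible under this chain, take $\pi_c$ uniform. The conditional law in the statement is the posterior obtained by starting at the true $\zeta_L$. Apply Lemma 2 with $m_0\le m^4$, and average over $\zeta_L$. □

Accurate local posteriors on typical outputs do not by themselves control a normalizing constant. The next lemma uses a mean-field bound [21], which holds for atypical outputs too.

**Lemma 4.** *Let $0<\epsilon'<1$ and $K_1=mltB/\epsilon'$. For some $L=O(\gamma^{-4}\log K_1)$ and $B'=K_1^{O(1)}$, there is $\theta^*$ with $\|\theta^*\|_\infty\le B'$ such that*

$$\mathrm{KL}\big(\mathbb P(\cdot|x)\,\|\,\mathbb P_{\theta^*}(\cdot|x)\big)\le\epsilon'\qquad\text{for all }|x|\le t.$$

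*Proof.* Call the positions $0,L,\dots,JL$ checkpoints. The first and last are padding blocks. Write $\pi^j=\pi_{jL}$.

Let $\Psi_j(z,z')$ be the total weight of paths from $z_{jL}=z$ to $z_{(j+1)L}=z'$, including the emissions of blocks $jL,\dots,(j+1)L-1$. Then $0\le\Psi_j\le m^{t+1}$, and $f(x,y)$ is the sum of $\prod_j\Psi_j$ over the checkpoint states. For a small $\xi>0$, define

$$\theta^*(\mathrm{win}_j)=\sum_{z,z'}\pi^j(z)\,\pi^{j+1}(z')\log(\Psi_j(z,z')+\xi)+\mathrm{Ent}(\pi^j),$$

where $\mathrm{Ent}$ is Shannon entropy. The right side depends only on $\mathrm{win}_j$. Set unused entries of $\theta^*$ to zero, and let $\tilde f(x,y)=\exp\sum_j\theta^*(\mathrm{win}_j)$.

*The normalizing constant.* Jensen's inequality for the product law $\bigotimes_j\pi^j$ shows that $\tilde f(x,y)\le\sum\prod_j(\Psi_j+\xi)$ for every $y$, where the sum is over checkpoint states. Expanding the product,

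$$\sum_y\tilde f(x,y)\le f(x)+\xi\,l^t\,m^{2J}(2m^{t+1})^J .$$

We have $J\le t+1$ and $f(x)\ge e^{-B(t+2)}$. So we can choose $\xi$, independently of $L$, with $\log(1/\xi)=K_1^{O(1)}$, such that the right side is at most $(1+\epsilon'/2)f(x)$ and $|\log(\Psi_j+\xi)|\le\log(1/\xi)$. This also gives the bound $B'$.

*The scores.* Let $\mu$ be the posterior of the checkpoint states given $x,y$, with marginals $\mu^j$ and $\mu^{j,j+1}$. Then

$$\log f(x,y)=\mathrm E_\mu\sum_j\log\Psi_j+\mathrm{Ent}(\mu)\le\sum_j\Big(\mathrm E_\mu\log(\Psi_j+\xi)+\mathrm{Ent}(\mu^j)\Big).$$

By Lemma 3 and convexity of the norm,

$$\mathrm E\|\mu^j-\pi^j\|_1\le\Delta,\qquad \mathrm E\|\mu^{j,j+1}-\mu^j\otimes\pi^{j+1}\|_1\le\Delta .$$

Hence $\mathrm E\|\mu^{j,j+1}-\pi^j\otimes\pi^{j+1}\|_1\le2\Delta$. The inequality $|a\log a-b\log b|\le\sqrt{|a-b|}$ on $[0,1]$ gives $\mathrm E|\mathrm{Ent}(\mu^j)-\mathrm{Ent}(\pi^j)|\le m\sqrt\Delta$. Therefore the relative entropy is

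$$\mathrm E\log\frac{f(x,y)}{\tilde f(x,y)}+\log\frac{\sum_y\tilde f(x,y)}{f(x)}\le J\big(2\Delta\log(1/\xi)+m\sqrt\Delta\big)+\frac{\epsilon'}2 .$$

A suitable $L=O(\gamma^{-4}\log K_1)$ makes the first term at most $\epsilon'/2$. □

*Proof of Theorem 1.* Apply Lemma 4 with $t=\lceil4\lambda/\epsilon\rceil$ and $\epsilon'=\epsilon^2/16$. There are at most $(k+1)^{2r}$ block types, so $\theta$ has dimension $d\le((k+1)l)^{2r(3L+1)}$.

Give inputs longer than $t$ loss zero. The loss is convex in $\theta$, and its gradient has $\ell_1$ norm at most $2J$. The forward-backward algorithm computes gradients, probabilities and samples in time polynomial in $d$ and the input length.

On $n$ examples, projected gradient descent has regret $O(JB'\sqrt{dn})$ against $\theta^*$ [22]. The losses of two points of the box differ by at most $4JB'$. By Azuma's inequality and convexity, with probability $1-\delta$ the average iterate $\hat\theta$ satisfies

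$$\mathrm E_X\Big[\mathbf 1_{|X|\le t}\,\mathrm{KL}\big(\mathbb P(\cdot|X)\|\mathbb P_{\hat\theta}(\cdot|X)\big)\Big]\le\epsilon'+O\Big(tB'\sqrt{(d+\log(1/\delta))/n}\Big).$$

This is at most $\epsilon^2/8$ for $n$ within the stated bound. By Pinsker's and Jensen's inequalities, inputs of length at most $t$ contribute at most $\epsilon/2$ to $d_{\mathbb D}$. By Markov's inequality, so do the longer inputs. □

### 4.4 Proof of Theorem 2

Use the scaled representation of Lemma 1. Let

$$t=\lceil8\lambda/\epsilon\rceil,\qquad K=\max\{16,\,m,\,l^r,\,\kappa,\,1/\gamma,\,t,\,1/\epsilon\}.$$

We write $a\lesssim b$ if $a\le K^cb$ for an absolute constant $c$, and $O^*(b)$ for a term of norm $\lesssim b$. We set $\eta=K^{-c_0}$. The constant $c_0$ is chosen last, and no hidden exponent depends on it. All dimensions are $\lesssim1$.

For a position $s$, define linear maps

$$\Phi_s(Z)(y,y',y'')=\langle Z,\,A_s^yN_sA_{s+1}^{y'}N_{s+1}A_{s+2}^{y''}\rangle,\qquad \Phi_s^-(Z)(y,y')=\langle Z,\,A_s^yN_sA_{s+1}^{y'}\rangle .$$

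We omit $s$ when it is fixed. The matrix $Z$ is a boundary condition. For a single input it has rank one, and its factors are the forward and backward messages. An average over inputs need not have rank one.

**Lemma 5.** *(a) For each $X$ of the size of $W_s$ there is $g$ with $\sum_yg(y)A_s^y=X$ and $\|g\|\lesssim\|X\|$. We say that $g$ realizes $X$.*

*(b) For $X,Y$ of compatible sizes there are matrices $\Lambda(X)=O^*(\|X\|)$ and $\Gamma(Y),\Gamma^-(Y)=O^*(\|Y\|)$ such that, for all $Z$,*

$$\Lambda(X)\Phi(Z)=\Phi(XZ),\qquad\Phi(Z)\Gamma(Y)=\Phi(ZY),\qquad\Phi^-(Z)\Gamma^-(Y)=\Phi(ZY).$$

*(c) There are $R,S,P,Q,Q^-=O^*(1)$ such that, for all $Z$,*

$$R\Phi(Z)=ZQ,\qquad R\Phi^-(Z)=ZQ^-,\qquad\Phi(Z)S=PZ,\qquad R\Phi(Z)S=Z .$$

*In particular $\|Z\|\lesssim\|\Phi(Z)\|\lesssim\|Z\|$.*

*Proof.* (a) The matrix with entries $A_s^y(i,j)$ is $O_s$ with its columns multiplied by the entries of $W_s$. It has full column rank and least singular value at least $\gamma/(\kappa l^r)$.

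(b) Realize, respectively, $X^\top A_s^y$ on block $s$, $A_{s+2}^{y''}Y^\top$ on block $s+2$, and $A_{s+1}^{y'}N_{s+1}A_{s+2}^{y''}Y^\top$ on block $s+1$.

(c) Choose entries $N_s(u,v)=N_{s+1}(u',v')=1$. Let row $i$ of $R$ realize $e_ie_u^\top$ on block $s$. Let column $j$ of $S$ be the tensor product of vectors realizing $e_ve_{u'}^\top$ on block $s+1$ and $e_{v'}e_j^\top$ on block $s+2$.

Substitution gives the identities. Row $y$ of $P$ is $(A_s^yN_se_v)^\top$. The columns of $Q^-$ and $Q$ are the transposes of $e_u^\top N_sA_{s+1}^{y'}$ and $e_u^\top N_sA_{s+1}^{y'}N_{s+1}A_{s+2}^{y''}$. □

Let $M$ be the expectation of a nonempty table $\widehat M$ given the training inputs. Call the table *accurate* if $\|\widehat M-M\|\le\eta^2$. Call $Z$ *reachable* if $Z=N_{s-1}^\top VN_{s+2}^\top$ for some $V=O^*(1)$.

**Lemma 6.** *For an accurate table the following are equivalent, up to changes in the hidden exponents:*

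1. *$\|F\|_w\lesssim1$;*
2. *$F=\widehat Mg+O^*(\eta^2)$ for some $g=O^*(1)$;*
3. *$F=\Phi(Z)+O^*(\eta^2)$ for some reachable $Z$.*

*Proof.* The first two are equivalent by definition. In each training input that contains $w$, the law of the five outputs has the form

$$\langle C,\ A_{s-1}^{y_{s-1}}N_{s-1}\cdots N_{s+2}A_{s+3}^{y_{s+3}}\rangle,\qquad C\ge0 .$$

Only $C$ varies with the input, so $M$ has this form too. The entries of $M$ sum to one, and those of $W_{s-1}N_{s-1}\cdots W_{s+3}$ lie in $[\kappa^{-5},m^8]$. So the largest entry $C(i_0,j_0)$ lies in $[m^{-10},\kappa^5]$. Now

$$Mg=\Phi\big(N_{s-1}^\top V(g)N_{s+2}^\top\big),\qquad V(g)=\sum_{y,y'}g(y,y')\,(A_{s-1}^y)^\top C\,(A_{s+3}^{y'})^\top ,$$

and $\|V(g)\|\lesssim\|g\|$. Conversely, realizing $e_{i_0}e_i^\top$ and $e_je_{j_0}^\top$ on the two outer blocks gives $V(g)=C(i_0,j_0)e_ie_j^\top$. Hence every $V$ equals $V(g)$ for some $g=O^*(\|V\|)$. □

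An array $F$ is a *witness at $s$* for a unit vector $a$ if

- $\frac12\le\|F\|\le2$;
- $\|F-\Phi_s(ab^\top)\|\le\eta$ for some vector $b$;
- $a=N_{s-1}^\top\bar a$ for some $\bar a$ with $\|\bar a\|\le K^{c_1}$.

By Lemma 5(c), $1\lesssim\|b\|\lesssim1$. The absolute constant $c_1$ is supplied by the next proof. That proof does not use the third property of its input, so the exponents do not grow from one position to the next.

**Lemma 7.** *Let $F$ be a witness at $s-1$ for $a$, and let the table at $s$ be accurate. Put $a'=N_{s-1}^\top(A_{s-1}^y)^\top a$, where $A_{s-1}^*=W_{s-1}$. If $\|a'\|\gtrsim1$, then `Step`$(F,y)$ is a witness at $s$ for a unit vector $a'/\|a'\|+O^*(\eta)$.*

*Proof.* **The array $G$ is close to a rank-one boundary.** We have $E=\Phi^-(a'b^\top)+O^*(\eta)$. Let $b'$ be a column of $N_{s+2}$ that contains an entry $1$. Then $a'b'^\top$ is reachable and has norm $\gtrsim1$. Moreover,

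$$\Phi(a'b'^\top)=E\,\Gamma^-\big(bb'^\top/\|b\|^2\big)+O^*(\eta).$$

After normalization this array has objective $\lesssim1$ in line 2. So does the minimizer $G$. Thus $G=\Phi(Z)+O^*(\eta^2)$ with $Z=N_{s-1}^\top VN_{s+2}^\top$ reachable, and $G=E\Gamma+O^*(\eta)$ with $\Gamma=O^*(1)$. Multiplying by $R$ and $S$ gives

$$Z=a'\,(b^\top Q^-\Gamma S)+O^*(\eta). \tag{3}$$

Let $Z_*=\sigma uv^\top$ be the leading term of the singular value decomposition of $Z$. Then $\sigma\gtrsim1$, and $Z-Z_*=O^*(\eta)$ by (3). The identity $Z_*=Zvu^\top Z/\sigma$ shows that $Z_*$ is reachable. Put $F_*=\Phi(Z_*)$.

**The minimum in line 4 is $\lesssim1$.** The first two terms of $\mathcal J(F_*)$ are $\lesssim1$. For the third, fix $\Lambda$ with $\mathcal Q(\Lambda)\le1$.

By Lemma 6, $F_*=\widehat Mg+O^*(\eta^2)$ with $g=O^*(1)$. The first and last terms of $\mathcal Q$ then give $\|\Lambda F_*\|_w\lesssim1$. So $\Lambda F_*=\Phi(Z')+O^*(\eta^2)$ for some $Z'$. By Lemma 5(c),

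$$Z'=R\Lambda F_*S+O^*(\eta^2),\qquad R\Lambda F_*S=R\Lambda PZ_*=dv^\top$$

for a vector $d$. Since $\|\Lambda G\|\le\eta$ and $F_*-G=O^*(\eta)$, we have $d=O^*(\eta)$. Therefore

$$\Lambda F_*=\Phi(dv^\top)+O^*(\eta^2)=\Lambda(du^\top/\sigma)\,F_*+O^*(\eta^2),$$

where $\Lambda(du^\top/\sigma)=O^*(\eta)$. The operator norms of $\Pi$ and $G\Pi$ are at most $1$ and $\eta$, so $F_*\Pi=O^*(\eta)$. It follows that $\Lambda F_*\Pi=O^*(\eta^2)$. Applying this to each $\Lambda_i$ gives $\mathcal J(F_*)\lesssim1$.

**The minimizer has rank one up to $O^*(\eta^2)$.** Let $F'$ be the output. Since $\mathcal J(F')\lesssim1$, there is a reachable $Z_1$ with

$$F'=\Phi(Z_1)+O^*(\eta^2),\qquad Z_1=Z_*+O^*(\eta),\qquad\Lambda_iF'\Pi=O^*(\eta^2)\ \text{ for all }i. \tag{4}$$

Let $X=I-uu^\top$ and $Y=I-vv^\top$, so that $XZ=ZY=Z-Z_*=O^*(\eta)$. We have $u=Zv/\sigma=N_{s-1}^\top\bar u$ with $\bar u=O^*(1)$. Hence

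$$XN_{s-1}^\top=N_{s-1}^\top\big(I-\bar uu^\top N_{s-1}^\top\big),$$

and multiplication by $X$ preserves reachability. Lemma 6 now gives $\|\Lambda(X)\widehat M_e\|_w\lesssim1$ for all $e$. Also $\Lambda(X)G=O^*(\eta)$. Thus $\mathcal Q(\Lambda(X))\lesssim1$, so $\Lambda(X)$ is a combination of the $\Lambda_i$ with coefficients $O^*(1)$. On the other side,

$$\|\Pi^{-1}\Gamma(Y)\|^2=\|\Gamma(Y)\|^2+\eta^{-2}\|G\,\Gamma(Y)\|^2\lesssim1 .$$

By (4), $\Lambda(X)F'\Gamma(Y)=O^*(\eta^2)$, and therefore $XZ_1Y=O^*(\eta^2)$.

Both $XZ_1v$ and $u^\top Z_1Y$ are $O^*(\eta)$, while $u^\top Z_1v\gtrsim1$. Consequently

$$Z_1-\frac{Z_1v\,u^\top Z_1}{u^\top Z_1v}=XZ_1Y-\frac{(XZ_1v)(u^\top Z_1Y)}{u^\top Z_1v}=O^*(\eta^2).$$

So $F'=\Phi(a''b''^\top)+O^*(\eta^2)$ for $a''=\pm Z_1v/\|Z_1v\|$ and some $b''$. For large $c_0$ this error is at most $\eta$, and $\|F'-G\|\le\frac12$. Reachability of $Z_1$ gives the third property of a witness and determines $c_1$. By (3) and (4), one choice of sign gives $a''=a'/\|a'\|+O^*(\eta)$. □

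Reversing the blocks and transposing all matrices preserves the properties in Lemma 1. So Lemmas 5–7 also apply to the backward pass.

**Lemma 8.** *Let the table at $s$ be accurate. Let $F_s$ be a witness for $a$, and let $\bar F_s$ be a witness for $b$ in the reversed chain. Then $H=c\,\Phi(ab^\top)+O^*(\eta)$ for a scalar with $|c|\gtrsim1$.*

*Proof.* By the third property of the two witnesses, $ab^\top$ is reachable. Write $F_s=\Phi(ab_0^\top)+O^*(\eta)$. Then

$$\Phi(ab^\top)=F_s\,\Gamma(b_0b^\top/\|b_0\|^2)+O^*(\eta),$$

and the symmetric statement holds for $\bar F_s$. So the minimum that defines $H$ is $\lesssim1$.

It follows that $H=\Phi(Z)+O^*(\eta^2)$ with $\|Z\|\gtrsim1$. The argument for (3), used in both directions, gives $Z=aa^\top Z+O^*(\eta)$ and $Z=Zbb^\top+O^*(\eta)$. Take $c=a^\top Zb$. □

By Lemma 7, the message carried by a witness follows the true recursion up to a small new error at each step. We now add up these errors.

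**Lemma 9.** *If $|x|\le t$ and all windows of $x$ have accurate tables, then $\|\mathbb P(\cdot|x)-\widehat{\mathbb P}(\cdot|x)\|_1\le\epsilon/2$.*

*Proof.* Let $\beta_s$ be the vector $W_sN_s\cdots W_{\bar t}N_{\bar t}$, scaled to have largest entry $1$, with $\beta_{\bar t+1}=1$. Its entries lie in $[1/\kappa,1]$. We have $W_sN_s\beta_{s+1}=\phi_s\beta_s$ for a scalar $\phi_s\in[\kappa^{-2},m^2]$. Define

$$|a|_s=\sum_i|a(i)|\,\beta_s(i),\qquad U_s^y=\phi_s^{-1}N_s^\top(A_s^y)^\top .$$

The norm $|\cdot|_s$ agrees with $\|\cdot\|$ up to factors $\lesssim1$. By nonnegativity of the matrices,

$$\sum_y|U_s^ya|_{s+1}\le|a|_s\qquad\text{for all }a. \tag{5}$$

Draw $y\sim\mathbb P(\cdot|x)$, and let $p_s$ be the true law of $y_s$ given the earlier outputs. The normalized forward messages satisfy

$$a_{-2}=1,\qquad p_s(y)=|U_s^ya_s|_{s+1},\qquad a_{s+1}=U_s^{y_s}a_s/p_s(y_s).$$

Set $\tau=K^{-5}$ and $\chi=K^{-c_2}\le\tau/2$, with $c_2$ chosen below. Starting from $\hat a_{-2}=1$, we construct vectors $\hat a_s$ such that $F_s$ is a witness for $\hat a_s/\|\hat a_s\|$. Let $\Delta_s=|\hat a_s-a_s|_s$. We stop the construction if $\Delta_s>\chi$, or else if $p_s(y_s)<\tau$.

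Suppose we do not stop at $s$. By (5), $U_s^{y_s}\hat a_s/p_s(y_s)$ is within $\frac12$ of $a_{s+1}$ in the norm $|\cdot|_{s+1}$. So Lemma 7 applies, with exponents independent of $c_2$. It yields $\hat a_{s+1}$ with

$$\big|\hat a_{s+1}-U_s^{y_s}\hat a_s/p_s(y_s)\big|_{s+1}\le\eta',\qquad\text{where }\eta'\lesssim\eta .$$

After a stop of the first kind, keep $\Delta_s$ constant. After a stop of the second kind, set its later values to zero. Then (5) gives $\mathrm E\Delta_{s+1}\le\mathrm E\Delta_s+\eta'$. By Markov's inequality, a stop of the first kind by position $\bar t$ has probability at most $(t+2)\eta'/\chi$. A stop of the second kind has probability at most $t\,l^{2r}\tau\le\epsilon/16$.

The backward pass does not condition on outputs. The same recursion bounds its error deterministically by $(t+2)\eta'$, provided this is at most $\chi$.

Let $b_s$ be the true backward message at the exit of block $s+2$, normalized in the same way. The array $\Phi_s(a_sb_s^\top)$ is proportional to the law of $(y_s,y_{s+1},y_{s+2})$ given the earlier outputs. Its total mass is at least $\kappa^{-3}$. Before stopping, Lemma 8 therefore shows that the predicted law of $y_s$ is $p_s+O^*(\chi+\eta)$. Clipping and renormalizing preserve this estimate.

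Choose $c_2$ so that, whenever $\eta\le\chi$, this error is at most $\epsilon/(8t)$ in total variation. Then choose $c_0$ large enough for the preceding lemmas, and so that $\eta\le\chi$ and $(t+2)\eta'/\chi\le\epsilon/16$. Couple the true and predicted outputs block by block. They differ with probability at most $\epsilon/16+\epsilon/16+\epsilon/8=\epsilon/4$. □

*Proof of Theorem 2.* There are at most $\Omega=(k+1)^{10r}$ windows. Condition on the training inputs. A table built from $n_w$ examples is then an average of independent indicator vectors, so $\mathrm E\|\widehat M-M\|\le n_w^{-1/2}$. By McDiarmid's inequality, the error exceeds its mean by $h$ with probability at most $e^{-n_wh^2}$. Put

$$n_0=\lceil4\eta^{-4}\log(2\Omega/\delta)\rceil .$$

With probability at least $1-\delta/2$, every table with $n_w\ge n_0$ is accurate.

Take $n\ge16\Omega n_0/\epsilon$ examples. Call a window common if a random input contains it with probability at least $\epsilon/(8\Omega)$. By a Chernoff bound, with probability at least $1-\delta/2$ every common window has $n_w\ge n_0$.

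A test input contains an uncommon window with probability at most $\epsilon/8$. It is longer than $t$ with probability at most $\epsilon/8$. Lemma 9 now gives $d_{\mathbb D}\le\epsilon/2+2(\epsilon/4)=\epsilon$. Finally, a prediction solves $O(|x|)$ linear algebra problems of dimension $l^{O(r)}$. □

## 5 Application to Latent-Dynamic CRFs

A latent-dynamic CRF [15] divides its states into groups $\mathcal H_b$, one for each label $b$. A state in $\mathcal H_b$ always emits $b$. With $q>1$ states in each group, $m=lq>l$, so the emission condition of [1] fails. Generative models of this form have a spectral algorithm [20].

Suppose the entries of each $T_a$ lie in $[1/\kappa_0,1]$. The entries of any nonempty product of these matrices differ by a factor of at most $\kappa_0^2$. So Assumption 2 holds with $\kappa=\kappa_0^2$ for every $r\ge2$. Assumption 1 holds for typical weights.

**Proposition 1.** *(a) For all weights outside a set of measure zero, Assumption 1 holds with $r=2+2\lceil\log_lq\rceil$ and some $\gamma>0$.*

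*(b) Let $l\ge q^2+2$, and let the transition entries be independent, with densities at most $\rho$. With probability at least $1-\delta$, Assumption 1 holds with $r=3$ and $\gamma=h/(qm^2)$, where $h=\big(\delta/(4\rho k^2l^2q^3)\big)^2$.*

*Proof.* The matrix $O_u$ is block diagonal, with one block for each choice of first and last labels $c,c'$.

(a) Multiply each column by its denominator $W_u(i,j)$. The minors of each block are now polynomials in the weights, so one real example of full column rank suffices. Let the $(b,b')$ block of every $T_a$ be a $q\times q$ matrix $G_{b'}$. The rows are then the products $G_{b_1}\cdots G_{b_{r-2}}G_{c'}$.

Klep and Špenko [12] show that, for a generic $l$-tuple of $q\times q$ matrices, the words of length $2d$ span all matrices whenever $l^{2d}\ge q^2$. A generic $G_{c'}$ is invertible, so the block has rank $q^2$.

(b) Fix $u_1,u_2,c,c'$ and $q^2$ labels $b\notin\{c,c'\}$. Before division by $W_u(i,j)\le m$, the corresponding rows are

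$$\xi_b(i,j)=\sum_{g\in\mathcal H_b}T_{u_1}(i,g)\,T_{u_2}(g,j),\qquad i\in\mathcal H_c,\ j\in\mathcal H_{c'} .$$

These rows depend on disjoint sets of variables, even when $u_1=u_2$. Condition on all rows but one, and let $\nu$ be a unit vector orthogonal to them. Choose $(i,j)$ with $|\nu(i,j)|\ge1/q$, and choose $g\in\mathcal H_b$.

The quantity $\langle\nu,\xi_b\rangle$ is affine in $T_{u_1}(i,g)$. Its slope is affine in $T_{u_2}(g,j)$, with coefficient $\nu(i,j)$. So the slope has absolute value below $\sqrt h$ with probability at most $2\rho q\sqrt h$. Otherwise, $|\langle\nu,\xi_b\rangle|\le h$ has conditional probability at most $2\rho\sqrt h$.

Take a union bound over the $k^2l^2q^2$ rows. With probability at least $1-\delta$, each row is at distance at least $h$ from the span of the others in its square matrix. Each such matrix then has least singular value at least $h/q$. Dividing by $W_u(i,j)$ and passing to $\ell_1$ norms costs a factor of at most $m^2$. □

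In case (b), Theorem 2 gives a polynomial-time algorithm for randomly perturbed latent-dynamic CRFs. The input distribution may be chosen after the perturbation. Case (a) applies even to binary labels, but gives no quantitative bound on $\gamma$.

## 6 Conclusions

Observability is enough to learn globally normalized transducers under arbitrary input distributions. For fixed observability parameters the time is quasi-polynomial with unrestricted transitions, and polynomial with polynomially bounded interactions. Neither algorithm recovers the hidden parameters, and neither needs them to be identifiable.

We have not obtained polynomial time under Assumption 1 alone, and that remains open. The polynomial in Theorem 2 has large degree, and on the models covered by [1] that paper's algorithm is much cheaper. Reducing the degree and extending the analysis to real-valued input features are natural next steps.
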